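\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=30mm]{geometry}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\def\Z{\mathbb{Z}}

\begin{document}

\title{Rigidity of Encodings under Distortion\\ of Information Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kolmogorov complexity of an object depends on its encoding, and Ishikawa has argued
that it therefore means little unless the encoding is specified. We show that very rough
knowledge of the information distances between objects already specifies the encoding.
If two encodings onto the strings of length $n$ agree on which pairs of objects are at
negligible distance, then the two codes of every object are at negligible distance from
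each other. Negligible may mean $O(\log n)$, polylogarithmic, or $o(n)$, and no
computability is assumed. Likewise, every quasi-isometry of information distance moves
strings of complexity $n$ by $O(\log n)$. Both results come from a one-sided decoding
theorem. It implies that an injective map on $\{0,1\}^n$ that takes each distance $E$ to
at most $\lambda E+\Delta$, where $1\le\lambda\le\Delta$, can be inverted at every point
with $O(\lambda(\Delta+\log n))$ bits of advice. For large $\lambda$ and $n$, this is
optimal up to a constant factor until it reaches the trivial bound $n$.

For the integers, two structure maps suffice. Suppose that, in an injective encoding, sums
and products of $n$-bit integers can be computed with $\delta(n)$ bits of advice, where
$\delta$ is positive, nondecreasing, and $o(n)$. Then each $n$-bit integer and its code
determine each other up to $O(\sum_{2^j\le4n}\delta(2^j))$ bits. This is optimal when
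$\delta(2n)=O(\delta(n))$. It follows that information distance has no scale-embedding
into itself, which answers a question of Hutter.
\end{abstract}

\section{Introduction}

What does it take to specify an encoding?
Before we can speak of the Kolmogorov complexity of an image or a number, we must replace
it by a binary string, and the result depends on the replacement.
The invariance theorem removes the dependence on the universal machine, but it says nothing
about this earlier choice.
The aim of this paper is to find out how little we need to know about an encoding for it
to be determined.

\subsection{Is the Encoding Arbitrary?}

Ishikawa \cite[\S1.1]{Ish} states the difficulty as follows.
If $f$ assigns strings to objects, then so does $p\circ f$ for any permutation $p$ of the
strings, and a suitable $p$ makes any given object simple.
He later asks whether a measure of information defined by other means is equivalent to the
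complexity under some encoding \cite[\S7]{Ish}.
In his usage, equivalent measures may differ by constant factors.
He observes that the answer is yes for an uninteresting reason: the encoding can be fitted
to the measure one object at a time.

This freedom disappears when we look at two objects at a time.
The {\it information distance} between two strings \cite{BGLVZ} is the number of bits
needed to compute either from the other.
Every encoding turns it into a distance between objects.
We prove that, among encodings that use all the available strings, this distance
determines the encoding up to a logarithmic number of bits.
It does so even when it is known only up to a constant factor.

\subsection{Motivation}

Tolerance to distortion is what gives such a statement content.
We cannot expect to know the distance between two images to the bit without having encoded
them already.
We may well know, however, which images are easily obtained from each other.
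Similarly, Ishikawa proposes to describe a space of objects by its {\it structure maps},
and we may know that these maps ought to be simple without having programs for them.

A loss of a constant factor looks fatal at first.
We can walk from a fixed string to any string of length $n$ in about $n$ simple steps.
If each step needs a few bits of advice in an unknown encoding, the walk needs more advice
than the string has bits.
Our proofs replace the single walk by many constraints that must hold together.

\subsection{Related Work}

Information distance is due to Bennett, G\'acs, Li, Vit\'anyi, and Zurek \cite{BGLVZ}.
Hutter \cite{Hut} studies the spaces that embed into it, and Hou \cite{Hou} continues that
study.
Hutter notes that computable injections preserve the distance up to a constant, and asks
whether the space can be embedded into itself with all distances scaled
\cite[Open Problem 15]{Hut}.
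Sequences of strings modulo negligible distance were studied by Chernov et al.\
\cite{CMRSV}.

When the structure maps are exactly computable, uniqueness of the encoding of a finitely
generated structure is classical \cite{Mal}; see \cite{Sha} for the successor map.
The proof evaluates a term step by step, and so accumulates advice as described above.
Our decoding theorem also has an analogue among the Turing degrees, where a uniformly
degree-invariant function that is not constant on a degree computes its argument there
\cite{Bard}; see also \cite{SS}.
Uniformity means that the program relating two images depends only on the program relating
the arguments.
We assume no such uniformity.

Several ingredients of the proofs are known.
A graph of bounded degree has only exponentially many connected subgraphs of a given size
through a given vertex; this is the count that shows that the finite induced subgraphs of
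a Cayley graph form a small class \cite{BGKTW}.
In Section~\ref{sec:arith} we use self-correction as in \cite{BLR} and the mixing
properties of $xy+z$, familiar from \cite{BIW}.
There we also use two devices that appear in Romashchenko's study of clusters \cite{Rom}:
keeping only those enumerated objects that overlap little with earlier ones, and
recognizing a string by the number of paths that lead to it.

\subsection{Overview of the Results}

Let $f$ encode the objects onto the strings of length $n$, and let $g$ be any other
encoding.
Theorem~\ref{thm:decode} says that $f(x)$ can be read from $g(x)$ with little advice, for
every object $x$, under two conditions.
The encoding $g$ must not merge too many $f$-codes, and it must keep small distances small
at two particular scales.
The idea is to build, next to each string, a small graph whose shape identifies the string.
Whatever $g$ does, it has to carry this graph along.

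If both encodings are onto, we can apply the theorem in both directions.
This shows that the relation of being at negligible distance determines the encoding, at
logarithmic or any coarser precision (Theorem~\ref{thm:negl}).
For linear distortion we obtain an explicit bound (Theorem~\ref{thm:lip}) and a matching
example (Proposition~\ref{prop:opt}).
On the set of all strings, we find that quasi-isometries are within logarithmic distance
of the identity (Theorem~\ref{thm:qi}).

A code may also contain information that the object does not.
Theorem~\ref{thm:arith} bounds this surplus for every encoding of the integers in which
addition and multiplication need sublinear advice.
If they need a constant number of bits, the code of an $n$-bit integer can be computed
with $O(\log n)$ bits.
By comparison, a counting argument shows that most $n$-bit integers take $\Omega(n/\log n)$
operations to build.

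\vspace{1em}
Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:ex} gives examples in
which the encoding is not determined.
We treat distances in Section~\ref{sec:dist} and structure maps in
Section~\ref{sec:arith}.
Section~\ref{sec:concl} discusses the scope of the results.

\section{Encodings and Distances}\label{sec:def}

\subsection{Definitions}

Let $S$ be the set of binary strings and $S_n$ the set of those of length $n$.
We denote by $C(s|t)$ the plain Kolmogorov complexity of $s$ given $t$, that is, the length
of a shortest program that makes a fixed optimal machine produce $s$ from $t$.
We also refer to the bits of such a program as {\it advice}.

\begin{defn}
The {\it information distance} between $s,t\in S$ is
\[
E(s,t)=\max\{C(s|t),C(t|s)\}.
\]
An {\it encoding} of a set $O$ of objects is any map $f:O\to S$.
We call $f(x)$ the {\it $f$-code} of $x$, and write $E_f(x,y)=E(f(x),f(y))$.
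\end{defn}

An encoding need not be injective, and $O$ may be uncountable.
For instance, $O$ may consist of black-and-white images and $f(x)$ may be the $n$-pixel
bitmap of $x$; then $f$ maps $O$ onto $S_n$.

\begin{defn}
An encoding $g$ is {\it $k$-faithful} to $f$ if, for every string $z$, the objects with
$g$-code $z$ have at most $2^k$ different $f$-codes.
\end{defn}

\begin{defn}
A {\it precision} is a class of nonnegative sequences, indexed by $n\ge2$, that contains
$\log n$, is closed under addition, and contains every nonnegative sequence that lies
termwise below a member.
Its members are called {\it negligible}.
\end{defn}

The classes $O(\log n)$, $(\log n)^{O(1)}$, $O(\sqrt n)$, and $o(n)$ are examples.

\begin{defn}
Let $I_n=\{x\in\Z : |x|\le2^n\}$.
We say that {\it arithmetic costs $\delta$} in an encoding $g$ of $\Z$ if, for all $n\ge1$
and $x,y\in I_n$,
\[
C(g(x+y)\,|\,g(x),g(y))\le\delta(n),\qquad C(g(xy)\,|\,g(x),g(y))\le\delta(n).
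\]
\end{defn}

\subsection{Notations}\label{notations}

Logarithms are binary.
We write $\langle s_1,\dots,s_k\rangle$ for a standard code of a tuple, of linear length.
Integers are identified with strings by a computable bijection under which $x$ has length
$\log(1+|x|)+O(1)$.
Enumerable means computably enumerable.
We use the following standard facts \cite{SUV}.

\begin{enumerate}[i)]
\item Fewer than $2^k$ strings $s$ satisfy $C(s|t)<k$, and they can be enumerated from $t$
and $k$.
\item If a fixed algorithm, given $t$, enumerates at most $2^k$ strings, then each of them
has complexity at most $k+O(1)$ given $t$.
\item Two programs can be joined at the cost of doubling the length of either one.
In particular, $E(s,u)\le E(s,t)+2E(t,u)+O(1)$.
\item \label{chain} $C(s,t)=C(t)+C(s|t)+O(\log(2+C(s)+C(t)))$.
\item For almost every infinite binary sequence, the prefix of length $n$ has complexity
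at least $n-O(\log n)$.
\end{enumerate}

\section{Examples}\label{sec:ex}

\subsection{Single Objects}

At least half of the strings in $S_n$ have complexity between $n-1$ and $n+O(1)$, so a
constant fraction of $S_n$ shares one value of the complexity.
Take $s$ in this set.
By counting, the set contains $t$ with $C(t|s)\ge n-O(1)$.
The transposition of $s$ and $t$ preserves the complexity of every string exactly, yet
moves $s$ as far as possible.
Thus the complexities of single objects do not determine the encoding.

\subsection{Redundant Codes}

Fix $r\in S_n$ with $C(r)\ge n$, and let $g(s)=\langle s,r\rangle$ for $s\in S_n$.
This map is injective and increases no distance by more than a constant, but
$C(g(0^n)|0^n)\ge n-O(\log n)$.
So an upper bound on distances cannot ensure that the code is computable from the object.
It can at best ensure the converse, and a constant map shows that the converse requires
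some faithfulness.

\subsection{One Operation}\label{ex:one}

For $1<\alpha<2$, the map $g(x)=\lfloor\alpha x\rfloor$ is an injective encoding of $\Z$.
Since $g(x+y)-g(x)-g(y)$ is $0$ or $1$, addition and successor need only $O(1)$ bits of
advice.
However, $g(2^n)$ gives $n$ binary digits of $\alpha$.
For almost every $\alpha$, therefore, $C(g(2^n)|2^n)\ge n-O(\log n)$.

Multiplication alone does no better.
For each large $n$, interchange the least $n$-bit prime with an $n$-bit prime of complexity
at least $n-O(\log n)$; one exists by the prime number theorem.
This permutation of the primes extends to a bijection $g$ of $\Z$ with $g(xy)=g(x)g(y)$,
and again it sends simple integers to complex ones.

\section{Relation to Information Distance}\label{sec:dist}

\subsection{Reading the Code}

\begin{defn}
Let $H$ be a directed graph, with loops allowed.
A permutation $\pi$ of $\Z/M$ {\it occurs} in $H$ if there is an injective map $\varphi$
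from $\Z/M$ to the vertices of $H$ such that, for every $v$, there are edges from
$\varphi(v)$ to $\varphi(v+1)$ and to $\varphi(\pi(v))$.
\end{defn}

\begin{thm}\label{thm:decode}
Every sufficiently large constant $c$ has the following property.
Let $f$ be an encoding of $O$ onto $S_n$, $n\ge2$, and let $g$ be any encoding of $O$.
Let $b\ge k\ge c\log n$ be integers such that
\begin{enumerate}[a)]
\item $g$ is $k$-faithful to $f$,
\item $E_f(x,y)\le c$ implies $E_g(x,y)\le k$, and
\item $E_f(x,y)\le ck$ implies $E_g(x,y)\le b$.
\end{enumerate}
Then $C(f(x)|g(x))\le cb$ for every $x\in O$.
\end{thm}

\begin{proof}
The implied constants below depend only on the optimal machine, and $c$ is taken large
compared with them.
Put
\[
D=2^{3k},\qquad m=6k+3,\qquad M=2^m=8D^2 .
\]
If $b>n$ or $2m+1>n$, the bound $C(f(x)|g(x))\le n+O(1)$ suffices.
Assume that neither holds.
Let $(\pi_u)$ be the family of permutations of $\Z/M$ that Lemma~\ref{lem:family} below
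computes from $n$ and $D$.

Fix $x\in O$, and let $u$ consist of the first $n-2m-1$ bits of $f(x)$.
Writing $v\in\Z/M$ with $m$ bits, form the concatenation
\[
s_v=u\,v\,1\,0^m\in S_n .
\]
From $s_v$ we can read $n$ and $m$, and hence $u$, $v$, and $\pi_u$.
Also, $s_v$ and $f(x)$ differ only in their last $2m+1$ bits.
Thus
\[
E(s_v,s_{v+1})\le c,\qquad E(s_v,s_{\pi_u(v)})\le c,\qquad
E(f(x),s_v)\le2m+O(1)\le ck .
\]
Since $f$ is onto, we can choose objects $y_v$ with $f(y_v)=s_v$.
By a), there are strings $i_v\in S_k$ such that
\[
\varphi(v)=\langle g(y_v),i_v\rangle
\]
is an injective function of $v$.
For $v'=v+1$ and for $v'=\pi_u(v)$, conditions b) and c) give
\begin{align}
C(\varphi(v')|\varphi(v))&\le2k+O(1)<3k,\label{eq:edge}\\
C(\varphi(v)|g(x))&\le b+2k+O(1)<4b.\label{eq:ball}
\end{align}

Now define a directed graph $H$.
Its vertices are the strings $z$ with $C(z|g(x))<4b$, and there is an edge from $z$ to $z'$
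when $C(z'|z)<3k$.
It has fewer than $2^{4b}$ vertices, each with fewer than $D$ outgoing edges.
By \eqref{eq:edge} and \eqref{eq:ball}, $\pi_u$ occurs in $H$.

Given $g(x)$, $n$, $k$, and $b$, we can enumerate the vertices and edges of $H$.
An occurrence is witnessed by finitely many of them, so we can also enumerate the strings
$u'$ for which $\pi_{u'}$ occurs in $H$.
By Lemma~\ref{lem:family}, there are fewer than $2^{4b+3k}$ of these.
To describe $f(x)$, we give $n$, $k$, $b$, the position of $u$ in this enumeration, and the
last $2m+1$ bits of $f(x)$.
Hence
\[
C(f(x)|g(x))\le4b+3k+2m+O(\log n)\le cb .
\]
The proof is completed by the following lemma.
\end{proof}

\begin{lem}\label{lem:family}
Let $D\ge n\ge2$ be integers and $M=8D^2$.
From $n$ and $D$ we can compute permutations $\pi_u$ of $\Z/M$, one for each string $u$ of
length less than $n$, with the following property.
Let $1\le\beta\le4n$ be an integer, and let $H$ have at most $2^\beta$ vertices, each with
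at most $D$ outgoing edges.
Then $\pi_u$ occurs in $H$ for fewer than $2^\beta D$ strings $u$.
\end{lem}

\begin{proof}
Choose the $\pi_u$ independently and uniformly at random.
Fix $\beta$ and put $B=2^\beta$.
Adding vertices and edges preserves occurrences.
So it is enough to consider graphs on $\{1,\dots,B\}$ given by listing $D$ successors for
each vertex, with repetitions allowed.
There are at most $B^{BD}$ such graphs.

Fix one of them.
Since $\varphi(0),\dots,\varphi(M-1)$ is a path, there are at most $BD^{M-1}$ choices for
$\varphi$.
Given an injective $\varphi$, there are at most $D$ choices for each value $\pi(v)$.
Thus at most $BD^{2M}$ permutations occur in the graph.
As $M!\ge(M/e)^M\ge(2D^2)^M$, a random permutation occurs with probability at most
$B2^{-M}$.

There are fewer than $2^n$ strings $u$.
The probability that some graph contains occurrences of $\pi_u$ for $BD$ different strings
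$u$ is therefore at most
\[
B^{BD}\left(2^nB\,2^{-M}\right)^{BD}=\left(2^{n+2\beta-M}\right)^{BD}\le2^{-BD},
\]
because $n+2\beta\le9n<8n^2\le M$.
The sum of these bounds over $\beta\ge1$ is less than $1$, so a family with the property
exists.
The property can be checked by a finite search, and we take the first family that has it.
\end{proof}

The union bound over all graphs is the essential point.
The encoding $g$ is chosen with full knowledge of the family, but no small sparse graph can
accommodate many of its members.

\subsection{Rigidity}

From now on, $c$ is a fixed integer for which Theorem~\ref{thm:decode} holds and
$E(s,s)\le c$ for all $s$.

\begin{thm}\label{thm:negl}
Fix a precision.
For each $n\ge2$, let $f_n$ and $g_n$ be encodings of a set $O_n$ onto $S_n$.
Then the following are equivalent.
\begin{enumerate}[a)]
\item For all sequences $x_n,y_n\in O_n$, the sequence $E_{f_n}(x_n,y_n)$ is negligible if
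and only if $E_{g_n}(x_n,y_n)$ is negligible.
\item The sequence $\max_{x\in O_n}E(f_n(x),g_n(x))$ is negligible.
\end{enumerate}
\end{thm}

\begin{proof}
That b) implies a) follows from iii) in \ref{notations}.
Assume a).
For $t\ge c$, let
\[
\rho_n(t)=\max\{E_{g_n}(x,y):E_{f_n}(x,y)\le t\}
+\max\{E_{f_n}(x,y):E_{g_n}(x,y)\le t\}.
\]
If $t_n\ge c$ is negligible, then so is $\rho_n(t_n)$, as we see by applying a) to pairs
that attain the two maxima.
Hence the sequences
\[
k_n=\rho_n(c)+1+\lceil c\log n\rceil,\qquad b_n=k_n+\rho_n(ck_n)
\]
are negligible.
If $g_n(x)=g_n(y)$, then $E_{f_n}(x,y)\le\rho_n(c)<k_n$, so $g_n$ is $k_n$-faithful to
$f_n$.
The other two conditions of Theorem~\ref{thm:decode} hold by the definition of $\rho_n$.
Thus $C(f_n(x)|g_n(x))\le cb_n$ for all $x$.
By symmetry, $C(g_n(x)|f_n(x))\le cb_n$ as well.
\end{proof}

\begin{thm}\label{thm:lip}
Let $f$ be an encoding of $O$ onto $S_n$, $n\ge2$, and let $1\le\lambda\le\Delta$.
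Suppose that $g$ is $\Delta$-faithful to $f$ and that
$E_g(x,y)\le\lambda E_f(x,y)+\Delta$ for all $x,y\in O$.
Then, for every $x\in O$,
\[
C(f(x)|g(x))=O(\lambda(\Delta+\log n)),
\]
where the implied constant depends only on the optimal machine.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:decode} with $k=\lceil c\lambda+\Delta+c\log n\rceil$ and
$b=\lceil\lambda ck+\Delta\rceil$.
\end{proof}

The factor $\lambda$ need not be constant.
For instance, the bound is still $o(n)$ when $\lambda=\Delta=o(\sqrt n)$.

\begin{thm}\label{thm:qi}
Let $f$ and $g$ be encodings of $O$ onto $S$.
Suppose that, for some constant $\lambda$ and all $x,y\in O$,
\begin{equation}\label{eq:qi}
E_g(x,y)\le\lambda E_f(x,y)+\lambda\log\bigl(2+C(f(x))+C(f(y))\bigr),
\end{equation}
and that the same holds with $f$ and $g$ interchanged.
Then
\[
E(f(x),g(x))=O\bigl(\log(2+C(f(x)))\bigr),
\]
with a constant independent of $x$.
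The hypothesis holds, in particular, if $E_f$ and $E_g$ are bounded on the same sets of
pairs.
\end{thm}

\begin{proof}
Taking a fixed object as $y$ in \eqref{eq:qi}, we obtain
\begin{equation}\label{eq:lin}
C(g(x))=O(1+C(f(x))).
\end{equation}
Let $n\ge2$, and restrict both encodings to $O_n=f^{-1}(S_n)$.
On this set $E_g\le\lambda E_f+O(\log n)$.
By \eqref{eq:lin} and the interchanged inequality, two objects of $O_n$ with the same
$g$-code have $E_f=O(\log n)$.
So Theorem~\ref{thm:lip} applies with $\Delta=O(\log n)$, and gives
$C(f(y)|g(y))=O(\log n)$ for all $y\in O_n$.

Now let $x\in O$ and $n=C(f(x))+2$.
Choose $y\in O_n$ whose $f$-code is the first shortest program for $f(x)$ found by
dovetailing, followed by $00$.
Then $E_f(x,y)=O(\log n)$, and therefore $E_g(x,y)=O(\log n)$.
We can thus pass from $g(x)$ to $g(y)$, then to $f(y)$, and then to $f(x)$, with
$O(\log n)$ bits in all.
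By symmetry, $C(g(x)|f(x))=O(\log(2+C(g(x))))$, which is $O(\log n)$ by \eqref{eq:lin}.

For the last statement, let $s=f(x)$ and $t=f(y)$.
Let $a$ and $a'$ be shortest programs for $t$ given $s$ and for $s$ given $t$.
Starting from $s$, attach two empty strings and extend them bit by bit until we reach
$\langle s,a,a'\rangle$.
Step to $\langle t,a,a'\rangle$, and then remove the attachments in the same way.
This is a chain from $s$ to $t$ with at most $4E(s,t)+3$ steps, each of bounded distance.
Since $f$ is onto, it lifts to a chain of objects from $x$ to $y$.
By assumption, $E_g$ is uniformly bounded on the steps of all such chains.
Joining self-delimiting programs for the steps gives $E_g(x,y)=O(1+E_f(x,y))$.
The other inequality follows in the same way.
\end{proof}

Recall that $p:S\to S$ is a {\it quasi-isometry} if there is a constant $\lambda\ge1$ such
that
\[
E(s,t)/\lambda-\lambda\le E(p(s),p(t))\le\lambda E(s,t)+\lambda
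\]
for all $s,t$, and every string is within distance $\lambda$ of the image of $p$.

\begin{cor}
Every quasi-isometry $p$ of $S$ satisfies $E(s,p(s))=O(\log(2+C(s)))$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:qi} to the two projections of
$O=\{(s,t):E(p(s),t)\le\lambda+c\}$, which contains every pair $(s,p(s))$.
\end{proof}

\subsection{Optimality}

The bound in Theorem~\ref{thm:lip} is attained by hiding part of one string and disclosing
it gradually as we move away from that string.

\begin{prop}\label{prop:opt}
There is a constant $c'$ such that, whenever $n\ge c'$ and $c'\le\lambda\le\Delta$, there
are an injective map $p:S_n\to S$ and a string $s_0\in S_n$ with
\[
E(p(s),p(t))\le\lambda E(s,t)+\Delta\quad\text{for all }s,t\in S_n
\]
and $C(s_0|p(s_0))\ge\min\{n,\lambda(\Delta+\log n)\}/c'$.
\end{prop}

\begin{proof}
Put $r_0=\lfloor(\log n)/5\rfloor$, which is large when $c'$ is.
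Let $r\ge r_0$ and $\mu\ge1$ be integers with $\mu r\le n/2$, to be chosen later.
Take $s_0\in S_n$ with $C(s_0)\ge n$, and define
\[
N=\{s\in S_n:C(s|s_0)\le r\},\qquad h(s)=\max\{0,\,r-C(s|s_0)\}.
\]
Then $s_0\in N$ and $|h(s)-h(t)|\le2E(s,t)+O(1)$.
For $s\in N$, fix a shortest program $\nu(s)$ for $s$ given $s_0$, and call it the name of
$s$.

Let $\tau$ be a string that records $n$, $\mu$, and $r$.
If $r=r_0$, let it also record the list of names and the matrix of the distances between
the members of $N$, indexed by their names.
In either case $\tau$ has length $O(n^{2/5}\log n)$.
Hence a shortest program $z$ for $s_0$ given $\tau$ has length at least $n/2$.
Let $z_j$ be $z$ with its last $\mu j$ bits deleted, and define the injective map
\[
p(s)=
\begin{cases}
\langle0,\tau,z_{h(s)},\nu(s)\rangle&\text{if }s\in N,\\
\langle1,\tau,z,s\rangle&\text{otherwise.}
\end{cases}
\]

Let $E=E(s,t)$, and suppose that $p(s)$ is given.
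One bit tells whether $t\in N$, and $O(\mu(E+1))$ bits give $z_{h(t)}$.
If $s$ or $t$ lies outside $N$, we now know all of $z$.
We can then compute $s_0$ and $s$, and obtain $t$ with $E$ more bits.
It remains to find $\nu(t)$ when $t\in N$.
If $r>r_0$, we supply it with $O(r)$ bits.
If $r=r_0$ and $s\notin N$, we know $t$ and find its name by running the listed names on
$s_0$.
If $r=r_0$ and $s\in N$, the matrix shows fewer than $2^{E+1}$ names within distance $E$ of
$\nu(s)$, so $O(E+1)$ bits suffice.
Altogether, for an absolute constant $c_1$,
\begin{equation}\label{eq:cost}
E(p(s),p(t))\le c_1\mu(E+1)+
\begin{cases}
0&\text{if }r=r_0,\\
c_1r&\text{if }r>r_0.
\end{cases}
\end{equation}

On the other hand, $\nu(s_0)$ has bounded length and $h(s_0)\ge r-O(1)$.
Since $z$ is a shortest program,
$|z|\le|z_{h(s_0)}|+2C(s_0|p(s_0))+O(1)$.
For large $c'$, this gives $C(s_0|p(s_0))\ge\mu r/4$.

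Finally, choose
\[
r=\max\left\{r_0,\left\lfloor\min\left\{\frac{\Delta}{2c_1},\frac n2\right\}
\right\rfloor\right\},\qquad
\mu=\left\lfloor\min\left\{\frac{\lambda}{2c_1},\frac{n}{2r}\right\}\right\rfloor .
\]
Then $\mu\ge1$, the right-hand side of \eqref{eq:cost} is at most $\lambda E+\Delta$, and
$\mu r=\Omega(\min\{n,\lambda(\Delta+\log n)\})$.
\end{proof}

\section{Relation to Structure Maps}\label{sec:arith}

In this section we assume nothing about distances, and the encoding need not be onto.
We only ask that addition and multiplication be simple.
By \ref{ex:one}, neither operation can be dropped.

\subsection{Computing the Code}

\begin{thm}\label{thm:arith}
Let $\delta$ be a nondecreasing function with positive integer values and $\delta(n)=o(n)$,
and put
\[
\Sigma(n)=\sum_{j\ge0,\;2^j\le4n}\delta(2^j).
\]
Suppose that arithmetic costs $\delta$ in an encoding $g$ of $\Z$.
Then, for all $n\ge1$ and $x\in I_n$,
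\[
C(g(x)|x)\le c_2\Sigma(n)+c_3 .
\]
If $g$ is injective, the same bound holds for $C(x|g(x))$.
Here $c_2$ is an absolute constant, and $c_3$ depends on $g$ and $\delta$.
\end{thm}

Thus a constant cost gives $O(\log n)$, a logarithmic cost gives $O(\log^2n)$, and every
sublinear cost gives $o(n)$.

\begin{proof}
Put $d_n=\delta(2n)+1$, and fix a power of two $n_0$ such that $d_n\le10^{-5}n$ for all
$n\ge n_0$.
A {\it table} for $I_n$ is a uniformly enumerable family of lists $W(x)\subset S$,
$x\in I_n$, such that $g(x)\in W(x)$.
It has {\it width} $w$ if each list has at most $2^w$ members.

For $n=n_0,2n_0,4n_0,\dots$, we construct a table $W_n$ for $I_n$ of width $32d_n$.
The first one is $W_{n_0}(x)=\{g(x)\}$, which has width $0$.
A program for each later table is computed from programs for the earlier ones and $O(d_n)$
bits of advice.
Doubling $n$ multiplies the width by a constant, and our task is to reduce it again.

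Fix such an $n>n_0$, and include $d=d_n$ in the advice.
Suppose that $x,y\in I_{2n}$, and that enumerable lists $L$ and $L'$ contain $g(x)$ and
$g(y)$.
Then the list
\[
\{s: C(s|a,a')<d\text{ for some }a\in L,\ a'\in L'\}
\]
contains $g(x+y)$ and $g(xy)$.
For any enumerable $L$ and $L'$, it is enumerable and has at most $2^d|L||L'|$ members.
In this way we can evaluate an arithmetic expression on lists.

\medskip\noindent{\it Crude lists.}
Let $B=2^{n/2}$.
Every $x\in I_{n+2}$ can be written as $(x_2B+x_1)B+x_0$ with $0\le x_0,x_1<B$ and
$|x_2|\le4$.
This expression has five leaves, all in $I_{n/2}$, and four operations.
Evaluating it on $W_{n/2}$ gives a table $V$ for $I_{n+2}$ of width $5\cdot32d+4d=164d$.

Let $q$ be the least prime above $2^{n+1}$, so that $q<2^{n+2}$.
We identify $\Z/q$ with $Q=\{x\in\Z:|x|<q/2\}$, which contains $I_n$.
We include in the advice the position of $g(q)$ in the enumeration of $V(q)$.

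\medskip\noindent{\it Constraints.}
Put
\[
R=2^{7d},\qquad J=2^{502d},\qquad T=J^2,\qquad\theta=1/(2R).
\]
The integers of absolute value at most $T$ are covered by an earlier table of width $d$.
Indeed, let $n'$ be the least power of two with $n'\ge\max\{1004d,n_0\}$.
If $n'=n_0$, this is clear.
Otherwise $n'<2008d<n$, and $32d_{n'}\le32\cdot10^{-5}n'\le d$.

A {\it representation} of $w\in Q$ is a tuple $\omega=(t,x,y,z)$ with $1\le t\le T$,
$x,y,z\in Q$, and $tx+y+z\equiv w\pmod q$.
Each $w$ has $Tq^2$ representations.
For each of them,
\begin{equation}\label{eq:rep}
w=tx+y+z+eq\quad\text{for an integer }e\text{ with }|e|\le T .
\end{equation}
This expression has five operations, and their arguments lie in $I_{2n}$.
Evaluate it using $W_{n'}$ for $t$ and $e$, the list $\{g(q)\}$ for $q$, and lists
$\{a_1\},\{a_2\},\{a_3\}$ for $x,y,z$.
The result is an enumerable list $\Phi_\omega(a_1,a_2,a_3)$ with at most $R$ members.

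Call a map $h:Q\to S$ a {\it candidate} if $h(x)\in V(x)$ for all $x$, and
\[
h(w)\in\Phi_\omega(h(x),h(y),h(z))
\]
for every $w$ and each of its representations $\omega=(t,x,y,z)$.
The candidates can be enumerated, and the restriction of $g$ to $Q$ is one of them.

\medskip\noindent{\it The new table.}
Enumerate the candidates, and retain each one that agrees with every previously retained
candidate on less than a fraction $\theta$ of $Q$.
By Lemma~\ref{lem:few} below, fewer than $J$ are retained.
Some retained candidate $h$ agrees with $g$ on a set $A\subset Q$ of density at least
$\theta$.
Its position completes the advice, which has $O(d)$ bits in all.

For $w\in I_n$, let $W_n(w)$ consist of the strings that belong to
$\Phi_\omega(h(x),h(y),h(z))$ for at least a fraction $\theta^3/2$ of the representations
$\omega$ of $w$.
This list is enumerable, and its size is at most
\[
2R/\theta^3=16R^4\le2^{32d}.
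\]
By Lemma~\ref{lem:mix} below, at least a fraction $\theta^3-1/J\ge\theta^3/2$ of the
representations of $w$ have $x,y,z\in A$.
For each of these, $\Phi_\omega(h(x),h(y),h(z))$ contains $g(w)$.
So $g(w)\in W_n(w)$, and the construction is complete.

\medskip\noindent{\it The two bounds.}
Now let $n\ge1$ be arbitrary and $x\in I_n$.
Let $N$ be the least power of two with $N\ge\max\{n+1,n_0\}$, and put $d=d_N$.
Either $N=n_0$ or $N\le2n$.
Adding up the advice, we see that $N$, $d$, and a program for $W=W_N$ can be described by
$O(\Sigma(n))$ bits, plus a constant depending on $g$ and $\delta$.
Another $32d$ bits select $g(x)$ from $W(x)$.
This proves the first bound.

Suppose that $g$ is injective.
Call a string {\it heavy} if it lies in more than $2^{32d+2}$ of the lists of $W$.
There are at most $|I_N|/4\le|I_{N-1}|/2$ heavy strings.
For $y\in I_{N-1}$ we have $x+y\in I_N$, and by injectivity $g(x+y)$ is not heavy for at
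least half of these $y$.

Given $g(x)$ and $y\in I_{N-1}$, we enumerate a set $X_y$ of integers as follows.
Evaluate one operation on the lists $\{g(x)\}$ and $W(y)$.
For each resulting string $s$, search for integers $w$ with $s\in W(w)$, and put $w-y$ into
$X_y$ for the first $2^{32d+2}$ that are found.
Then $|X_y|\le2^{65d+2}$, and $x\in X_y$ whenever $g(x+y)$ is not heavy.
At most $2^{65d+3}$ integers belong to $X_y$ for at least half of all $y$.
They can be enumerated, and $x$ is among them.
This proves the second bound.
The two lemmas that we used are proved next.
\end{proof}

\begin{lem}\label{lem:mix}
Let $q$ be prime, $1\le T<q$, and let $A\subset\Z/q$ have density $\alpha$.
For $w\in\Z/q$, let $\rho_w(A)$ be the fraction of its representations $(t,x,y,z)$ with
$x,y,z\in A$.
Then $|\rho_w(A)-\alpha^3|\le T^{-1/2}$.
\end{lem}

\begin{proof}
Let $\widehat A(\xi)=q^{-1}\sum_{x\in A}\exp(-2\pi i\xi x/q)$, so that
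$\sum_\xi|\widehat A(\xi)|^2=\alpha$.
By orthogonality,
\[
\rho_w(A)=\sum_{\xi\in\Z/q}\Bigl(\frac1T\sum_{t=1}^T\widehat A(t\xi)\Bigr)
\widehat A(\xi)^2\exp(2\pi i\xi w/q).
\]
The term $\xi=0$ equals $\alpha^3$.
For $\xi\ne0$, the residues $t\xi$ are distinct, so by the Cauchy--Schwarz inequality the
average in parentheses has absolute value at most $(\alpha/T)^{1/2}$.
These terms therefore contribute at most $\alpha(\alpha/T)^{1/2}$.
\end{proof}

\begin{lem}\label{lem:few}
In the construction above, among any $J$ candidates there are two that agree on at least a
fraction $\theta$ of $Q$.
\end{lem}

\begin{proof}
Let $h_1,\dots,h_J$ be candidates.
Let $A_{ij}$ be the set on which $h_i$ and $h_j$ agree, and $\alpha_{ij}$ its density.
Choose $i$, $j$, and $(t,x,y,z)$ independently and uniformly, and let $w\in Q$ be the
residue that $(t,x,y,z)$ represents.
Let $P$ be the probability that $x,y,z\in A_{ij}$, and $P'$ the probability that
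$x,y,z,w\in A_{ij}$.

For fixed $(t,x,y,z)$, the values at $x,y,z$ divide the candidates into at most
$2^{492d}$ classes.
The value at $w$ divides each class into at most $R$ parts.
By the Cauchy--Schwarz inequality, followed by averaging over $(t,x,y,z)$,
\[
P\ge2^{-492d},\qquad P'\ge P/R .
\]
On the other hand, $P$ is the average of $\alpha_{ij}^3$ over $i$ and $j$.
Suppose that $\alpha_{ij}<\theta$ whenever $i\ne j$.
Since $T^{-1/2}=1/J$, Lemma~\ref{lem:mix} gives
\[
P'=\frac1{J^2}\sum_{i,j}\frac1q\sum_{w\in A_{ij}}\rho_w(A_{ij})
\le\frac1{J^2}\sum_{i,j}\alpha_{ij}^4+\frac1J\le\theta P+\frac2J .
\]
Hence $2^{-499d-1}\le P/(2R)\le2/J=2^{1-502d}$, which is false for $d\ge1$.
\end{proof}

\subsection{Optimality}

\begin{prop}
Let $\delta$ be as in Theorem~\ref{thm:arith}, with $\delta(2n)=O(\delta(n))$.
There is an injective encoding $g$ of $\Z$ in which arithmetic costs $\delta+O(1)$, such
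that $C(g(2^n)|2^n)=\Omega(\Sigma(n))$ as $n$ runs through the powers of two.
\end{prop}

\begin{proof}
Take a sequence as in v) of \ref{notations}, and cut it into consecutive blocks
$r_0,r_1,\dots$ of lengths $|r_j|=\delta(2^j)$.
Let $\ell(x)$ be the least $\ell\ge0$ with $x\in I_{2^\ell}$, and define
\[
g(x)=\langle x,r_0,\dots,r_{\ell(x)-2}\rangle,
\]
with no blocks if $\ell(x)\le1$.
Let $x,y\in I_n$ and $\ell=\max\{\ell(x),\ell(y)\}$.
The sum and the product lie in $I_{2^{\ell+1}}$.
So their codes need no new block if $\ell=0$, and at most the block $r_{\ell-1}$ otherwise.
In the latter case $2^{\ell-1}<n$, so this block has length at most $\delta(n)$.

For $n=2^\ell$ with $\ell\ge4$, the code $g(2^n)$ contains the first $m=\Sigma(n/16)$ bits
of the sequence.
Since $m\ge\ell-1$, we have $C(2^n)=O(\log m)$, and thus $C(g(2^n)|2^n)\ge m-O(\log m)$.
The assumption on $\delta$ gives $m=\Omega(\Sigma(n))$.
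\end{proof}

\subsection{Scaling the Distance}

Theorems~\ref{thm:lip} and \ref{thm:arith} together apply to maps that are not assumed to
be onto.

\begin{cor}\label{cor:scale}
Let $\sigma>0$.
Suppose that $p:S\to S$ satisfies
\[
E(p(s),p(t))=\sigma E(s,t)+o(n)
\]
uniformly for strings $s,t$ of length at most $n$.
Then $\sigma=1$ and $E(s,p(s))=o(|s|)$.
\end{cor}

\begin{proof}
Taking $t$ to be empty gives $C(p(s))=\sigma C(s)+o(n)$.
By \ref{chain}) in \ref{notations}, strings $u,v$ of complexity $O(n)$ satisfy
$C(u,v)=E(u,v)+\min\{C(u),C(v)\}+O(\log n)$.
Therefore
\[
C(p(s),p(t))=\sigma C(s,t)+o(n),\qquad C(p(s)|p(t))=\sigma C(s|t)+o(n).
\]
Let $x,y\in I_n$ and $w=\langle x,y\rangle$.
Each of $p(x)$, $p(y)$, $p(x+y)$, and $p(xy)$ has complexity $o(n)$ given $p(w)$.
Also $C(p(w))=C(p(x),p(y))+o(n)$, so \ref{chain}) gives $C(p(w)|p(x),p(y))=o(n)$.
Thus arithmetic costs $o(n)$ in $p$, and Theorem~\ref{thm:arith} gives $C(p(s)|s)=o(|s|)$.

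If $s,t\in S_n$ and $p(s)=p(t)$, then $E(s,t)=o(n)$.
So Theorem~\ref{thm:lip} applies on $S_n$, with $f$ the identity,
$\lambda=\lceil\sigma\rceil$, and $\Delta=o(n)$.
It gives $C(s|p(s))=o(n)$.
Hence $C(p(s))=C(s)+o(n)$, and taking $s$ incompressible shows that $\sigma=1$.
\end{proof}

A scale-embedding of the space into itself, in the sense of \cite{Hut}, would include a map
that doubles all distances up to an additive constant.
The distance used there is defined by prefix complexity, and differs from $E$ by
$O(\log(2+E))$.
Such a map would therefore contradict Corollary~\ref{cor:scale}, and the answer to
\cite[Open Problem 15]{Hut} is negative.

\section{Discussion and Conclusion}\label{sec:concl}

What is left of the objection that the encoding is arbitrary?
For single objects it stands, as the first example in Section~\ref{sec:ex} shows.
Suppose, however, that a theory of a class of objects supplies a distance between them,
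and that we ask for an encoding onto $S$ whose information distance is equivalent to it up
to constant factors.
By Theorem~\ref{thm:qi}, any two solutions differ by logarithmically many bits on each
object.
They therefore give every object the same complexity up to an additive logarithmic term,
although only a multiplicative agreement was required.

This is a statement of uniqueness.
We do not claim that a given distance comes from an encoding, nor that Ishikawa's
structural information does.
The decoders are exhaustive searches with no time bound.
Also, Proposition~\ref{prop:opt} concerns maps that are not onto.
Our arguments do not decide whether every quasi-isometry of $S$ is at bounded, rather than
logarithmic, distance from the identity.

\vspace{2ex}
\noindent{\bf Conclusion}

\noindent
An encoding that is faithful to a given encoding onto $S_n$, and keeps small information
distances small, reveals the given code of every object with little advice.
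Among encodings onto $S_n$, the relation of carrying the same information consequently
determines the encoding, at logarithmic or any coarser precision.
For injective encodings of the integers, sublinear costs for addition and multiplication
are enough to determine the encoding up to the sum of those costs over the dyadic scales.

\end{document}
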